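# The cost of norm descent in the BFGS method for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line searches for symmetric nonlinear equations are usually based on the residual norm. We ask what this costs when the ordinary BFGS update is started from $B_0=\beta I$. On a positive definite linear system, unit steps recover from a large $\beta$ in $O(\log\beta)$ iterations. We prove that, if the condition number $\kappa$ exceeds $3+2\sqrt2$, there is an open set of starting points from which *every* choice of steplengths that stays in the initial level set of the residual needs order $\beta$ iterations to reach a fixed accuracy. The threshold and the order are sharp. The underlying lower bound holds for nonlinear systems with bounded, uniformly positive definite Jacobian whose Cauchy point lies outside the level set. The backtracking method of Yuan and Lu has no such threshold. For every positive definite matrix with at least three distinct eigenvalues, there is an open set of starting points from which, for large $\beta$, its fifth line search never ends. When $\beta$ is the largest eigenvalue, we obtain lower bounds of order $\kappa$ in three variables and, for steplengths at most one, of order $\sqrt\kappa$ in two variables.

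*Keywords:* BFGS method; Norm descent; Symmetric nonlinear equations; Breakdown; Lower complexity bounds

## 1. Introduction

Much of the reputation of the BFGS method rests on its quick recovery from a poor initial matrix. Powell [1] studied unit steps on quadratics in two variables. He found that BFGS corrects an eigenvalue that is too large by a factor $\beta$ in order $\log\beta$ iterations, whereas DFP may need order $\beta$. Rodomanov and Nesterov [2] proved a logarithmic bound for BFGS in every dimension. Global upper bounds for line searches on the objective function are given in [3,4].

We study the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where the Jacobian $\nabla g(x)$ is symmetric and only values of $g$ are available. Write $g_k=g(x_k)$. The BFGS method moves from $x_k$ along

$$d_k=-B_k^{-1}g_k, \tag{1.2}$$

and uses a step $s_k$ and the corresponding change $y_k$ of $g$ to form

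$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{1.3}$$

Yuan and Lu [5] accept the unit step if

$$\|g(x_k+d_k)\|\le\rho\|g_k\|, \tag{1.4}$$

and otherwise backtrack until

$$\|g(x_k+\alpha d_k)\|^2\le\|g_k\|^2+\delta\alpha^2g_k^Td_k. \tag{1.5}$$

They establish global and superlinear convergence for positive definite Jacobians, under the additional hypothesis that the generated matrices satisfy

$$\|(\nabla g(x_k)-B_k)d_k\|\le\epsilon\|g_k\|,\qquad \epsilon<1. \tag{1.6}$$

It is known that, in general, a quasi-Newton direction need not be a descent direction for $\|g\|$. This has led to more tolerant line searches and to modified updates [6–8].

The usual residual line searches keep the iterates in a level set

$$\Omega_\Lambda=\{x:\ \|g(x)\|\le\Lambda\|g_0\|\},\qquad\Lambda\ge1. \tag{1.7}$$

One can take $\Lambda=1$ for norm descent rules and for the nonmonotone rule of [9] applied to $\|g\|$. Rules that allow summable relative increases, as in [7], give some $\Lambda>1$. Convergence proofs rely on this confinement. Our question is whether BFGS can be so confined and still recover quickly from a poor initial matrix. We have not found this question in the literature.

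For $B_0=\beta I$ we obtain the following answers. The last three concern positive definite linear systems with condition number $\kappa$.

- Suppose that the Jacobian is bounded and uniformly positive definite, and that the exact steepest descent step from $x_0$ leaves $\Omega_\Lambda$. Then every run in $\Omega_\Lambda$ needs order $\beta$ iterations to reach a fixed accuracy. Long, negative and zero steplengths are all allowed (Theorem 3.1).
- Starting points with this lower bound exist exactly when $\kappa>(\Lambda+\sqrt{\Lambda^2+1})^2$ (Theorem 3.2). The order $\beta$ is attained (Theorem 5.1).
- For every matrix with at least three distinct eigenvalues and an open set of starting points, the method of [5] breaks down when $\beta$ is large. Every norm descent continuation then needs order $\beta$ iterations (Theorem 4.1).
- Taking $\beta$ equal to the largest eigenvalue does not remove the difficulty. Order $\kappa$ iterations may be needed in three variables (Corollary 3.2). In two variables, steplengths at most one may need order $\sqrt\kappa$ (Theorem 4.2). Unit steps need $O(\log\kappa)$ in both cases.

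Two ingredients are known. Bard [10] observed that poor scaling makes a quasi-Newton matrix nearly singular, and discussed the effect of rounding errors. The number $3+2\sqrt2$ is the condition number above which a steepest descent step can increase the gradient norm [11]. The new point is that, in exact arithmetic and whatever the steplengths, BFGS can leave the nearly singular state quickly only by passing close to one particular point.

Section 2 states the algorithms. Section 3 treats arbitrary line searches, and Section 4 treats backtracking. Upper bounds are proved in Section 5, and Section 6 gives two examples.

## 2. Algorithms

The first algorithm is that of [5], with a scalar initial matrix. Under our assumptions $y_k^Ts_k>0$ always holds, so no update is skipped and every $B_k$ is positive definite.

**Algorithm 1.**

Step 0: Fix $x_0$, $\beta>0$, $r,\rho\in(0,1)$ and $\delta>0$. Set $B_0=\beta I$ and $k=0$.

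Step 1: If $g_k=0$, stop. Otherwise compute $d_k$ from (1.2).

Step 2: If (1.4) holds, set $\alpha_k=1$. Otherwise let $\alpha_k$ be the first of $1,r,r^2,\dots$ that satisfies (1.5).

Step 3: Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

Step 4: Apply (1.3), increase $k$ by one, and return to Step 1.

We say that Algorithm 1 *breaks down* if Step 2 never ends. Our lower bounds concern the following wider scheme, whose executions we call *runs*.

**Algorithm 2.** Replace Steps 2 and 3 by the following. Choose any real $\alpha_k$ and any real $\bar\alpha_k\ne0$, and set

$$x_{k+1}=x_k+\alpha_kd_k,\qquad s_k=\bar\alpha_kd_k,\qquad y_k=g(x_k+s_k)-g_k .$$

**Remark a.** (i) The choice $\bar\alpha_k=\alpha_k$ gives BFGS with an arbitrary line search. The choice $\alpha_k=0$, $\bar\alpha_k=1$ updates the matrix from a rejected trial point, as in [12].

(ii) A run is called *repaired* if, for all $k$,

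$$|\alpha_k|\le1,\qquad \|g_{k+1}\|\le\|g_k\|,\qquad \alpha_k=1\ \text{ whenever (1.4) holds}.$$

Algorithm 1 has these properties until it breaks down. One obtains a repaired run, for example, by taking $\alpha_k=0$, $\bar\alpha_k=1$ after a fixed number of failed trials.

(iii) Applying Algorithm 1 to $g/\beta$ with $B_0=I$ is the same as applying it to $g$ with $B_0=\beta I$ and with $\beta\delta$ in place of $\delta$. None of our constants depends on $\delta$. The results therefore also describe the choice $B_0=I$ when the equations are multiplied by a small number.

## 3. Slow convergence in the level set

**Assumption A.** The map $g$ is continuously differentiable on $\mathbb R^n$, and $\nabla g(x)$ is symmetric with $mI\preceq\nabla g(x)\preceq MI$, where $m>0$. We put $\kappa=M/m$.

**Remark b.** Under Assumption A, $g=\nabla f$ for a strongly convex $f$, and (1.1) has a unique solution $x^*$. We always take $x_0\ne x^*$. Let $z_k$ minimize $f$ on the search line $\ell_k=x_k+\mathbb Rd_k$, so that $g(z_k)^Td_k=0$. For $x\in\ell_k$,

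$$\|g(x)\|^2\ge2m\,(f(x)-f(x^*))\ge2m\,(f(z_k)-f(x^*))\ge m^2\|z_k-x^*\|^2. \tag{3.1}$$

The *Cauchy point* $\hat x=z_0$ does not depend on $\beta$.

We shall show that $z_k$ moves very slowly unless an iterate comes close to it. The following induction will be used twice.

**Lemma 3.1.** *Let $K,\Delta,\varepsilon>0$. Let numbers $\zeta_j\ge0$ and points $z_j,\hat z$ satisfy $\zeta_0\le\varepsilon$ and $\|z_0-\hat z\|\le\Delta/4$. Suppose that, for each $j<k$, the inequalities*

$$\zeta_j\le2\varepsilon,\qquad\|z_j-\hat z\|\le\Delta/2 \tag{3.2}$$

*imply*

$$\zeta_{j+1}\le\zeta_j+K\zeta_j^2,\qquad\|z_{j+1}-z_j\|\le K\zeta_j. \tag{3.3}$$

*If $k\le\min\{2,\Delta\}/(8K\varepsilon)$, then (3.2) holds for all $j\le k$.*

**Proof.** If (3.2) holds for all indices below $j$, then summing (3.3) gives $\zeta_j\le\varepsilon+4Kj\varepsilon^2\le2\varepsilon$ and $\|z_j-\hat z\|\le\Delta/4+2Kj\varepsilon\le\Delta/2$. □

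In this section we write

$$H_k=B_k^{-1},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad P_k=I-u_ku_k^T,\qquad\zeta_k=\|P_kH_kP_k\|.$$

The sine of the angle between consecutive search lines is $\sigma_k=\|P_{k+1}u_k\|=\|P_ku_{k+1}\|$.

**Lemma 3.2.** *Let Assumption A hold. Suppose that $z_k\ne x^*$ and $a_k=\|x_{k+1}-z_k\|>0$, and put $b_k=a_k+\|z_k-x^*\|$. Then $g_{k+1}\ne0$, and*

$$\sigma_k\le4\kappa^3M\frac{b_k}{a_k}\zeta_k,\qquad \zeta_{k+1}\le(1+\kappa\sigma_k)^2\zeta_k+\frac{\sigma_k^2}{m},\qquad\|z_{k+1}-z_k\|\le2\kappa b_k\sigma_k. \tag{3.4}$$

**Proof.** Since $x_{k+1}\in\ell_k$, (3.1) gives $g_{k+1}\neq0$. We have $y_k=Js_k$, where $J$ is an average of Jacobians. Put

$$\mu=u_k^TJu_k\in[m,M],\qquad w=Ju_k/\mu,\qquad W=I-u_kw^T.$$

Then $\|w\|\le\kappa$, $\|W\|\le2\kappa$ and $W=WP_k$. The inverse form of (1.3) is therefore

$$H_{k+1}=W(P_kH_kP_k)W^T+\mu^{-1}u_ku_k^T. \tag{3.5}$$

Both $x_{k+1}$ and $z_k$ lie on $\ell_k$, so $|u_k^Tg_{k+1}|\ge ma_k$. Also $\|g_{k+1}\|\le Mb_k$. Substituting (3.5) in $P_{k+1}H_{k+1}g_{k+1}=0$ yields

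$$\sigma_k\frac{ma_k}{M}\le4\kappa^2\zeta_kMb_k,$$

which is the first inequality. The second follows from (3.5) and $\|P_{k+1}W\|\le1+\kappa\sigma_k$.

For the third, let $z'$ be the orthogonal projection of $z_k$ onto $\ell_{k+1}$. The two lines meet at $x_{k+1}$, so $\|z'-z_k\|=a_k\sigma_k$. Since $g(z_k)\perp u_k$,

$$m\|z_{k+1}-z'\|\le|u_{k+1}^Tg(z')|\le\sigma_k\|g(z_k)\|+Ma_k\sigma_k\le Mb_k\sigma_k.$$

The triangle inequality now gives the result. □

**Theorem 3.1.** *Let Assumption A hold and let $0<\Gamma<\|g(\hat x)\|$. There is $c>0$, depending only on $g$, $x_0$ and $\Gamma$, with the following property. For every $\beta>0$ and every run of Algorithm 2, if $\|g_j\|\le\Gamma$ for $1\le j\le k$ and $k\le c\beta$, then*

$$\|g_k\|\ge\frac m2\|\hat x-x^*\|. \tag{3.6}$$

**Proof.** The set $D=\{x:\|g(x)\|\le\Gamma\}$ is compact, contains $x^*$ and does not contain $\hat x$. Hence

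$$0<\Delta:=\operatorname{dist}(\hat x,D)\le\|\hat x-x^*\|.$$

Suppose that $j<k$ and $\|z_j-\hat x\|\le\Delta/2$. Then $z_j\ne x^*$. Since $x_{j+1}\in D$, we have $a_j\ge\Delta/2$, and $b_j$ is bounded in terms of $D$ and $\hat x$. Because $\sigma_j\le1$, (3.4) implies (3.3) with a constant $K$ that depends only on $g$, $x_0$ and $\Gamma$.

We have $\zeta_0\le1/\beta$ and $z_0=\hat x$. Apply Lemma 3.1 with $\varepsilon=1/\beta$ and $\hat z=\hat x$, and put $c=\min\{2,\Delta\}/(8K)$. This gives $\|z_k-x^*\|\ge\frac12\|\hat x-x^*\|$, and (3.6) follows from (3.1). □

From now on we consider linear systems, for which we can say exactly when the obstruction occurs.

**Assumption L.** $g(x)=A(x-x^*)$, where $A$ is symmetric positive definite with smallest eigenvalue $m$ and largest eigenvalue $M$.

In this case

$$g(\hat x)=g_0-\frac{g_0^Tg_0}{g_0^TAg_0}Ag_0,\qquad\frac{\|g(\hat x)\|}{\|g_0\|}=\tan\angle(g_0,Ag_0). \tag{3.7}$$

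We use two classical facts. The first is the Kantorovich inequality in the form $\sin\angle(s,As)\le(\kappa-1)/(\kappa+1)$. The second concerns BFGS with $B_0=\beta I$ and steplengths defined by $g_{k+1}^Td_k=0$. It generates the conjugate gradient iterates, which reach $x^*$ in at most $n$ steps and satisfy $g_k\perp g_j$ and $g_k\perp x_k-x_j$ for $j<k$ [13, Chapters 5 and 6].

**Theorem 3.2.** *Let Assumption L hold, let $\Lambda\ge1$, and put $\kappa_\Lambda=(\Lambda+\sqrt{\Lambda^2+1})^2$, so that $\kappa_1=3+2\sqrt2$.*

*(i) If $\kappa\le\kappa_\Lambda$, then for every $x_0$ and $\beta$ some run stays in $\Omega_\Lambda$ and reaches $x^*$ in at most $n$ iterations. If $\kappa\le\kappa_1$, its residual norms are nonincreasing.*

*(ii) If $\kappa>\kappa_\Lambda$, the starting points with $\hat x\notin\Omega_\Lambda$ form a nonempty open set. For each of them there is $c>0$ such that, for all $\beta$, every run that stays in $\Omega_\Lambda$ satisfies*

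$$\|g_k\|\ge\frac{\|g_0\|}{2\kappa}\qquad\text{for all }k\le c\beta.$$

**Proof.** The inequality $\kappa\le\kappa_\Lambda$ is equivalent to $(\kappa-1)/(2\sqrt\kappa)\le\Lambda$.

(i) Take the conjugate gradient run. For $j<k$ put $s=x_k-x_j$ and $y=As=g_k-g_j$. Since $g_k\perp s$ and $g_k^Ty=\|g_k\|^2$,

$$\|g_k\|\le\|y\|\sin\angle(s,y)\le\frac{\kappa-1}{\kappa+1}\left(\|g_k\|^2+\|g_j\|^2\right)^{1/2}.$$

Thus $\|g_k\|\le\frac{\kappa-1}{2\sqrt\kappa}\|g_j\|$, which proves both claims.

(ii) The set is open by (3.7). Let $q_m,q_M$ be unit eigenvectors for $m,M$. For $g_0=\sqrt M\,q_m+\sqrt m\,q_M$, the ratio in (3.7) equals $(\kappa-1)/(2\sqrt\kappa)>\Lambda$, so the set is nonempty. Apply Theorem 3.1 with $\Gamma=\Lambda\|g_0\|$, and use $M\|\hat x-x^*\|\ge\|g(\hat x)\|\ge\|g_0\|$. □

Exact minimization of the residual along each line is slow even below the threshold.

**Corollary 3.1.** *Let Assumption L hold, and suppose that $g_0$ is not an eigenvector of $A$. If each $\alpha_k$ minimizes $\|g(x_k+\alpha d_k)\|$ over $\alpha\in\mathbb R$, then (3.6) holds for all $k\le c\beta$, where $c>0$ does not depend on $\beta$.*

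**Proof.** The residuals on $\ell_0$ form the line through the nonzero orthogonal vectors $g_0$ and $g(\hat x)$. Its distance $\Gamma$ from the origin is positive and smaller than $\|g(\hat x)\|$. Since $\|g_j\|\le\|g_1\|=\Gamma$ for $j\ge1$, Theorem 3.1 applies. □

If the update is omitted altogether, the same line search reduces the residual by the factor $(\kappa-1)/(\kappa+1)$ or better at every iteration, for every $\beta$.

**Corollary 3.2.** *Fix $\Lambda\ge1$ and $\lambda>\kappa_\Lambda$. For $\kappa\ge\lambda$ let*

$$A=\operatorname{diag}(1,\lambda,\kappa),\qquad g_0=(\sqrt\lambda,1,0)^T,\qquad B_0=\kappa I.$$

*Every run that stays in $\Omega_\Lambda$ has $\|g_k\|\ge\|g_0\|/(2\lambda)$ for $k\le c\kappa$, where $c>0$ depends only on $\Lambda$ and $\lambda$.*

**Proof.** The matrices $B_k$ remain block diagonal, and the third component of $g_k$ remains zero. The run is thus a run for $\operatorname{diag}(1,\lambda)$ with $\beta=\kappa$, from the starting point used in the proof of Theorem 3.2(ii). □

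## 4. Breakdown and slow convergence of backtracking

Theorem 3.2(i) uses specially chosen steplengths, which may exceed one. We now show that Algorithm 1 fails even when $\kappa$ is arbitrarily close to 1. Assumption L holds throughout Sections 4 and 5. Put $\gamma=1/\beta$ and

$$v_k=A^{1/2}(x_k-x^*),\qquad G_k=A^{1/2}B_k^{-1}A^{1/2}.$$

The symbols $u_k$ and $P_k$ now refer to these variables:

$$u_k=G_kv_k/\|G_kv_k\|,\qquad P_k=I-u_ku_k^T.$$

**Lemma 4.1.** *Every run satisfies $G_0=\gamma A$ and*

$$v_{k+1}=v_k-\alpha_kG_kv_k,\qquad G_{k+1}=P_kG_kP_k+u_ku_k^T, \tag{4.1}$$

$$\|g_k\|^2=v_k^TAv_k,\qquad g_k^TAd_k=-v_k^TAG_kv_k. \tag{4.2}$$

*Any interval that contains 1 and the spectrum of $G_0$ contains the spectrum of every $G_k$.*

**Proof.** These standard identities follow on putting $y_k=As_k$ in the inverse form of (1.3). The last claim follows from (4.1) by induction. □

Let $\hat x_1=\hat x$ and $\hat x_2$ be the first two conjugate gradient iterates from $x_0$, and put

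$$\nu_1=\frac{\|g(\hat x_1)\|}{\|g_0\|},\qquad\nu_2=\frac{\|g(\hat x_2)\|}{\|g(\hat x_1)\|}.$$

We consider the starting points for which

$$0<2\kappa\nu_1<\nu_2<\rho. \tag{4.3}$$

**Lemma 4.2.** *If $A$ has at least three distinct eigenvalues, the starting points satisfying (4.3) form a nonempty open set.*

**Proof.** Openness follows from continuity. The second conjugate gradient direction is parallel to $g(\hat x_1)+\nu_1^2g_0$, and $\|\nu_1^2g_0\|=\nu_1\|g(\hat x_1)\|$. Comparison with (3.7) gives, as $\nu_1\to0$,

$$\nu_2=\tan\angle\big(g(\hat x_1),Ag(\hat x_1)\big)+O(\nu_1), \tag{4.4}$$

with a constant that depends only on $\kappa$.

Let $q_1,q_2,q_3$ be unit eigenvectors for distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3$, and take $g_0=q_1+t(q_2+t'q_3)$. As $t\to0$, the steplength in (3.7) is $1/\lambda_1+O(t^2)$. Hence $\nu_1\to0$ and

$$g(\hat x_1)/t\to h:=(I-A/\lambda_1)(q_2+t'q_3).$$

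For small $t'\ne0$ we have $0<\tan\angle(h,Ah)<\rho$. Fix such a $t'$, and then take $t\ne0$ small. □

Assume (4.3). Put $p_j=A^{1/2}(\hat x_j-x^*)$ and $R_j=p_j^TAp_j=\|g(\hat x_j)\|^2$ for $j=1,2$, and put $R_0=\|g_0\|^2$. Let $\Pi$ be the orthogonal projector onto the plane $V=\operatorname{span}\{Av_0,A^2v_0\}$. Choose an orthonormal basis of $V$ with

$$e_0=Av_0/\|Av_0\|,\qquad\omega:=-e_1^TAe_0>0,$$

and put $c_i=e_i^Tv_0$. The conjugate gradient iterates minimize $\|v\|$ over the successive Krylov spaces, so

$$p_1=v_0-c_0e_0,\qquad p_2=p_1-c_1e_1\perp V.$$

The vector $Ap_1$ lies in $V$. Taking its inner products with $e_0$ and $e_1$, and then using $p_2^TAe_0=p_2^TAp_1=0$, we find

$$Ap_1=\omega(c_0e_1-c_1e_0),\qquad\Pi Ap_2=-\frac{R_2}{c_1}e_1. \tag{4.5}$$

Here $c_0=R_0/\|Av_0\|>0$, and $c_1>0$ because $R_1=\omega c_0c_1$.

Put $S=c_1/(c_0^2+c_1^2)^{1/2}$ and $C=c_0/(c_0^2+c_1^2)^{1/2}$. Since $c_0^2\ge R_0/M$ and $c_1^2\le R_1/m$, condition (4.3) gives

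$$S^2\le\frac{c_1^2}{c_0^2}\le\kappa\nu_1^2<\frac14,\qquad Mc_1^2S^2\le\kappa^2\nu_1^2R_1<\frac{R_2}4. \tag{4.6}$$

**Lemma 4.3.** *Let (4.3) hold. There are a vector $w\in V$ and a symmetric matrix $\bar G$ with $(1-S^2)\Pi\preceq\bar G\preceq\Pi$ such that, as $\gamma\to0$, uniformly over repaired runs,*

$$v_4=p_2+w+O(\gamma),\qquad G_4=\bar G+O(\gamma). \tag{4.7}$$

*For small $\gamma$, test (1.4) holds at $k=1$ and $k=3$, and*

$$g_2^TAd_2<0,\qquad g_4^TAd_4>0,\qquad\|g_4\|^2\le(1-S^4)R_2. \tag{4.8}$$

**Proof.** *Iteration 0.* We have $u_0=e_0$. Since $|\alpha_0|\le1$,

$$v_1=p_1+c_0'e_0,\qquad c_0'=c_0+O(\gamma),\qquad G_1=e_0e_0^T+\gamma P_0AP_0.$$

*Iteration 1.* By (4.5), $G_1v_1=c_0'e_0+\gamma\omega c_0e_1$. The unit step leads to $p_1-\gamma\omega c_0e_1$. Since $\nu_1<\rho$, it passes (1.4) for small $\gamma$. Therefore

$$v_2=p_1-\gamma\omega c_0e_1,\qquad u_1=e_0+\gamma\omega e_1+O(\gamma^2).$$

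As $P_1e_0=O(\gamma)$, (4.1) gives $G_2=u_1u_1^T+\gamma P_0AP_0+O(\gamma^2)$.

*Iteration 2.* We have $u_1^Tv_2=\gamma\omega c_1+O(\gamma^2)$, so

$$G_2v_2=\gamma\omega(c_1e_0+c_0e_1)+O(\gamma^2).$$

By (4.5) and (4.6),

$$v_2^TAG_2v_2=\gamma\omega^2(c_0^2-c_1^2)+O(\gamma^2)>0,$$

which is the first inequality in (4.8). Moreover $u_2=Se_0+Ce_1+O(\gamma)$. Put $e=Ce_0-Se_1$. Since $|\alpha_2|\le1$ and $G_2=e_0e_0^T+O(\gamma)$,

$$v_3=p_1+O(\gamma),\qquad G_3=\Pi-S^2ee^T+O(\gamma).$$

*Iteration 3.* Put $w=-c_1S^3e$, so that $\|w\|=c_1S^3$ and $e_1^Tw=c_1S^4$. Then $G_3v_3=c_1e_1-w+O(\gamma)$, and the unit step leads to $p_2+w+O(\gamma)$. By (4.5) and (4.6),

$$(p_2+w)^TA(p_2+w)\le R_2-2S^4R_2+Mc_1^2S^6\le\left(1-\tfrac74S^4\right)R_2.$$

Since $R_2<\rho^2R_1$, the unit step passes (1.4). This proves the formula for $v_4$ and the last inequality in (4.8).

Let $\bar P$ be the orthogonal projector onto the complement of the nonzero vector $c_1e_1-w\in V$. Then (4.1) gives $G_4=\bar G+O(\gamma)$, where $\bar G=\Pi-S^2\bar Pee^T\bar P$. This matrix has the stated bounds.

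*Iteration 4.* We have $G_4v_4=\bar Gw+O(\gamma)$, with $\bar Gw\in V$ and $\|\bar Gw\|\le\|w\|$. Also

$$e_1^T\bar Gw\ge c_1S^4-S^2\|w\|\ge\tfrac12c_1S^4.$$

Using (4.5) and (4.6) again,

$$(p_2+w)^TA\bar Gw\le-\tfrac12S^4R_2+Mc_1^2S^6\le-\tfrac14S^4R_2.$$

By (4.2), $g_4^TAd_4>0$ for small $\gamma$. □

Thus test (1.4) has accepted a point with a smaller residual than $\hat x_2$, and norm descent forbids a return to $\hat x_2$. To use this, we need a version of Lemma 3.2 with a plane in place of a line.

From here on, let $\zeta_k$ be the third largest eigenvalue of $G_k$. When it is smaller than the second, let $\Pi_k$ be the spectral projector for the two largest eigenvalues, and put

$$z_k=(I-\Pi_k)v_k,\qquad\sigma_k=\|(I-\Pi_k)u_k\|.$$

**Lemma 4.4.** *Suppose that $G_k\preceq I$, that its second largest eigenvalue is at least $3/4$, that $\zeta_k\le1/4$, and that $v_k\ne z_k$. Then the second largest eigenvalue of $G_{k+1}$ is at least $3/4$, and*

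$$\sigma_k\le\frac{4\|z_k\|}{3\|v_k-z_k\|}\zeta_k,\qquad\zeta_{k+1}\le\zeta_k+\sigma_k^2.$$

*If also $\zeta_{k+1}\le1/4$, then $\|z_{k+1}-z_k\|\le8\sigma_k\|v_k\|$.*

**Proof.** We omit the index $k$ and write $+$ for $k+1$. In this proof $\Pi$ means $\Pi_k$. The bound on $\sigma$ follows from $\|(I-\Pi)Gv\|\le\zeta\|z\|$ and $\|\Pi Gv\|\ge\frac34\|v-z\|$.

Choose an orthonormal basis $\tilde u,e$ of the range of $\Pi$ with $\tilde u$ parallel to $\Pi u$. Then $e\perp u$ and $\|P\tilde u\|=\sigma$. On $\operatorname{span}\{u,e\}$, (4.1) gives $x^TG_+x\ge\frac34\|x\|^2$. For a unit vector $x$ orthogonal to this plane,

$$x^TG_+x=x^TGx\le\zeta+(\tilde u^Tx)^2\le\zeta+\sigma^2.$$

The minimax principle yields both eigenvalue bounds.

For the last claim we use the argument of the $\sin\Theta$ theorem [14]. Write

$$G_+-G=uh^T+hu^T,\qquad h=\tfrac12(1+u^TGu)u-Gu.$$

Since $\|h\|\le2$ and $\|(I-\Pi)h\|\le2\sigma$, we have $\|(G_+-G)(I-\Pi)\|\le4\sigma$. The matrix $X=\Pi_+(I-\Pi)$ satisfies

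$$G_+X-XG=\Pi_+(G_+-G)(I-\Pi),\qquad\|G_+X\|\ge\tfrac34\|X\|,\qquad\|XG\|\le\tfrac14\|X\|.$$

Hence $\|X\|\le8\sigma$. The two projectors have equal rank, so $\|\Pi_+-\Pi\|=\|X\|$. Finally, $G_+u=u$ implies $\Pi_+u=u$. Thus $z_+=(I-\Pi_+)v$ for every steplength, and the claim follows. □

**Theorem 4.1.** *Let Assumption L hold, let $A$ have at least three distinct eigenvalues, and let $\rho\in(0,1)$. For each $x_0$ in the nonempty open set (4.3) there are $\beta_0,c>0$ such that the following statements hold for all $\beta\ge\beta_0$.*

*(i) For every $r\in(0,1)$ and $\delta>0$, Algorithm 1 breaks down at $k=4$.*

*(ii) Every repaired run satisfies $\|g_k\|\ge\|g(\hat x_2)\|/(2\sqrt\kappa)>0$ for all $k\le c\beta$. This remains true if, from $k=4$ on, the steplengths are only required not to increase the residual norm.*

**Proof.** (i) The set is nonempty and open by Lemma 4.2. We have

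$$\|g(x_k+\alpha d_k)\|^2-\|g_k\|^2=2\alpha g_k^TAd_k+\alpha^2\|Ad_k\|^2.$$

Hence Step 2 ends whenever $g_k^TAd_k<0$. This is so at $k=0$ and, by Lemma 4.3, at $k=2$. At $k=1$ and $k=3$ test (1.4) holds. At $k=4$ the right-hand side is positive for every $\alpha>0$, so neither (1.4) nor (1.5) can hold.

(ii) Take $\beta_0\ge M$, so that $G_k\preceq I$ for all $k$. By (4.8), all $v_k$ with $k\ge4$ lie in the compact set

$$D=\{v:\ v^TAv\le(1-S^4)R_2\}.$$

Put $\Delta=\operatorname{dist}(p_2,D)\in(0,\|p_2\|]$. By (4.7), for large $\beta$ the second largest eigenvalue of $G_4$ is at least $3/4$, and

$$\|z_4-p_2\|\le\Delta/4,\qquad\zeta_4\le\varepsilon:=K_0/\beta,$$

where $K_0$ does not depend on $\beta$ or on the run.

As long as $\zeta_j\le2\varepsilon$ and $\|z_j-p_2\|\le\Delta/2$, we have $\|v_j-z_j\|\ge\Delta/2$, while $v_j$ and $z_j$ are bounded. For large $\beta$, Lemma 4.4 therefore applies at each such index and gives (3.3) with a fixed $K$. Lemma 3.1, started at index 4, shows that

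$$\|v_k\|\ge\|z_k\|\ge\tfrac12\|p_2\|\qquad\text{for }4\le k\le4+c\beta.$$

Now use $\|g_k\|\ge\sqrt m\|v_k\|$ and $\|g(\hat x_2)\|\le\sqrt M\|p_2\|$. The indices $k<4$ are covered by monotonicity. □

**Remark c.** Theorem 4.1 does not contradict the convergence theorems of [5], because (1.6) fails on these runs. It shows that (1.6) cannot be replaced by any bound $\kappa\le\kappa_0$ with $\kappa_0>1$. Nor is (1.6) inherited from the initial matrix: for $\beta\ge M$ it holds at $k=0$ with $\epsilon=1-m/\beta$.

The next theorem takes $\beta=M$ and applies to almost every starting point in the plane.

**Theorem 4.2.** *Let $A=\operatorname{diag}(1,1/\kappa)$ with $\kappa>1$, let $B_0=I$, and let $g_0=(a,b)^T$ with $\chi=\min\{|a|,|b|\}/\|g_0\|>0$. Every run with all $\alpha_j\le1$ that stays in $\Omega_\Lambda$ satisfies*

$$\|g_k\|\ge\frac{|b|}2\qquad\text{for all }k\le\frac{\chi\sqrt\kappa}{50\Lambda}.$$

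**Proof.** After changing signs, we may assume $a,b>0$. Write

$$G_j=e_je_j^T+\lambda_je_j^\perp(e_j^\perp)^T,\qquad v_j=p_j(t_je_j+e_j^\perp),$$

where now $e_j=(\cos\psi_j,\sin\psi_j)^T$, $e_j^\perp=(-\sin\psi_j,\cos\psi_j)^T$, and $p_j,t_j$ are scalars. Initially

$$\psi_0=0,\qquad\lambda_0=1/\kappa,\qquad p_0=b\sqrt\kappa,\qquad t_0=a/p_0.$$

Put $\tau_j=\lambda_j/t_j$. By (4.1), we may take $e_{j+1}=u_j$, and then

$$\psi_{j+1}=\psi_j+\arctan\tau_j,\quad\lambda_{j+1}=\frac{\lambda_j+\tau_j^2}{1+\tau_j^2},\quad p_{j+1}=\frac{(1-\lambda_j)p_j}{\sqrt{1+\tau_j^2}},\quad t_{j+1}\ge\tau_j. \tag{4.9}$$

The last relation uses $\alpha_j\le1$, which gives

$$p_{j+1}t_{j+1}=u_j^Tv_{j+1}\ge u_j^T(v_j-G_jv_j)=p_{j+1}\tau_j.$$

In particular $p_j,t_j>0$ and $0<\lambda_j<1$ for all $j$.

Put $\xi=2\Lambda/(\chi\sqrt\kappa)$. We prove by induction that, for $k\le1/(25\xi)$,

$$\psi_k\le0.72,\qquad p_k\cos\psi_k\ge p_0/2,\qquad\tau_k\le18\xi. \tag{4.10}$$

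Assume this for all smaller indices. Then $\psi_k\le18\xi k\le0.72$, so $\cos\psi_k\ge0.74$. For $j<k$ we have $\lambda_j\le\xi^2+j(18\xi)^2$. Hence

$$\frac{p_k}{p_0}\ge1-\sum_{j<k}\left(\lambda_j+\tfrac12\tau_j^2\right)\ge1-k\xi^2-\tfrac12(18\xi k)^2\ge0.73.$$

This proves the first two inequalities in (4.10).

Let $T_j=\tan\psi_j$. The first component of $g_j$ equals that of $v_j$, namely $p_j\cos\psi_j\,(t_j-T_j)$. Since the run stays in $\Omega_\Lambda$,

$$|t_j-T_j|\le\xi\qquad(j\le k).$$

For $j<k$ we have $T_{j+1}\ge T_j+\tau_j$ and $\lambda_{j+1}\le\tau_j(t_j+\tau_j)$. Together with $t_{j+1}\ge\tau_j$, these give

$$\tau_{j+1}\le t_j+\tau_j\le T_{j+1}+\xi. \tag{4.11}$$

Also $\tau_0=b/(a\sqrt\kappa)\le\xi$. If $T_k\le2\xi$, it follows that $\tau_k\le3\xi$.

Otherwise, let $i\le k$ be the first index with $T_i>2\xi$. By (4.11), $\tau_i\le t_{i-1}+\tau_{i-1}\le6\xi$. For $i\le j<k$,

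$$\lambda_{j+1}\le\lambda_j\left(1+\frac{\tau_j}{t_j}\right)\le\lambda_j\frac{T_{j+1}-\xi}{T_j-\xi}.$$

Consequently

$$\tau_k\le\frac{\lambda_k}{T_k-\xi}\le\frac{\lambda_i}{T_i-\xi}\le\tau_i\frac{T_i+\xi}{T_i-\xi}\le18\xi.$$

This closes the induction. Finally, $\|g_k\|\ge\|v_k\|/\sqrt\kappa\ge p_k/\sqrt\kappa\ge b/2$. □

## 5. Upper bounds

We now show that the order $\beta$ is attained, and that underestimating the Jacobian costs much less than overestimating it. Put

$$h_k=v_k^TG_kv_k,\qquad q_k=\frac{h_k}{\|G_kv_k\|^2}=u_k^TG_k^{-1}u_k.$$

By (4.1) and Cramer's rule, $\det G_{k+1}=q_k\det G_k$.

**Theorem 5.1.** *Let Assumption L hold, and consider any repaired run.*

*(i) If $\beta\ge M$, then $\|g_k\|\le\rho^{-1}\sqrt\kappa\,(1-m/\beta)^k\|g_0\|$ for all $k$.*

*(ii) If $\beta\le m$, then (1.4) fails at no more than $n\ln(M/\beta)/\ln(1+\rho^2/\kappa)$ iterations.*

**Proof.** (i) The trial point $x_k+d_k$ corresponds to $\tilde v_k=(I-G_k)v_k$. The difference $v_{k+1}-\tilde v_k$ is parallel to $u_k$, and $(I-G_{k+1})u_k=0$. Hence $\tilde v_{k+1}=(I-G_{k+1})\tilde v_k$. By Lemma 4.1, $\|I-G_j\|\le1-m/\beta$ for all $j$, so

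$$\|g(x_k+d_k)\|\le\sqrt\kappa\,(1-m/\beta)^{k+1}\|g_0\|.$$

Whether or not (1.4) holds, a repaired run has $\|g_{k+1}\|\le\rho^{-1}\|g(x_k+d_k)\|$.

(ii) Here $E=G_k-I\succeq0$, so $q_k\le1$ and $\det G_k\ge1$. If (1.4) fails, then $\|Ev_k\|^2>(\rho^2/\kappa)\|v_k\|^2$, and therefore

$$\frac1{q_k}-1=\frac{v_k^TEv_k+\|Ev_k\|^2}{v_k^TEv_k+\|v_k\|^2}\ge\frac{\rho^2}\kappa.$$

Each failure thus divides the determinant by at least $1+\rho^2/\kappa$. Since $\det G_0\le(M/\beta)^n$, the bound follows. □

Part (i) extends to repaired runs the rate proved for unit steps in [15, Theorem 3.1]. For a fixed system and accuracy it gives $O(\beta)$ iterations. Hence Theorems 3.2(ii) and 4.1(ii) have the right order in $\beta$, and Corollary 3.2 is sharp up to a factor $\log\kappa$.

**Remark d.** For comparison, we derive a weak form of the known bound for unit steps [2]. Let $\beta\ge M$ and $\alpha_k\equiv1$. Then $G_k\preceq I$, $q_k\ge1$ and $(u_k^Tv_k)^2=q_kh_k$. From (4.1),

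$$\frac{h_{k+1}}{h_k}=\frac{(q_k-1)^2}{q_k}+q_k\,u_k^TG_ku_k-1\le2(q_k-1)\le\frac{q_k^2}2.$$

We also have $\prod_{j<k}q_j\le1/\det G_0$, $h_0=\|g_0\|^2/\beta$ and $h_k\ge\|g_k\|^2/(\kappa\beta)$. It follows that

$$\|g_k\|^2\le2^{-k}\kappa\,\det(\beta A^{-1})^2\,\|g_0\|^2. \tag{5.1}$$

Thus, with no line search, $O(n\log(\beta/m)+\log(1/\varepsilon))$ iterations reduce the residual by a factor $\varepsilon$.

## 6. Examples

The figures below follow from the theorems. They are not results of floating-point experiments.

**Problem 1.** Let $g(x)=Ax$ with $A=\operatorname{tridiag}(-1,8,-1)$, and let $x_0$ be a nonzero multiple of $\mathbf 1=(1,\dots,1)^T$. This is the first test problem of [5] with its term of order $n^{-2}$ removed, started from the constant vectors used there. Here $\kappa<5/3$.

The ratios $\nu_1,\nu_2$ do not depend on the multiple, so take $x_0=\mathbf 1$. Let $f_i$ be the sum of the $i$th and $(n+1-i)$th coordinate vectors, and put $h=8f_1-f_2$. For large $n$,

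$$g_0=6\cdot\mathbf 1+f_1,\qquad Ag_0=6g_0+h,\qquad Ah=65f_1-16f_2+f_3.$$

By (3.7), $g(\hat x_1)=-h/6+O(n^{-1/2})$, so $\nu_1\to0$ as $n\to\infty$. By (4.4),

$$\nu_2\to\tan\angle(h,Ah)=\frac{\sqrt{4034}}{536}\approx0.118.$$

Thus (4.3) holds for all large $n$ with the value $\rho=0.5$ used in [5]. For each such $n$, Algorithm 1 with $B_0=I$ breaks down at $k=4$ once the equations are multiplied by a sufficiently small positive constant.

**Problem 2.** Let $A=\operatorname{diag}(1,10^{-12})$, $B_0=I$ and $g_0=(1,1)^T$. By (5.1), unit steps reduce the residual norm by a factor $10^{-6}$ within 160 iterations. By Theorem 4.2, every run with steplengths at most one that stays in $\Omega_1$ still has $\|g_k\|\ge1/2$ after 14,000 iterations.

## 7. Conclusion

Keeping the iterates in a level set of the residual can remove the quick self-correction of the BFGS update. On positive definite linear systems, the cost of a large initial matrix $\beta I$ can rise from order $\log\beta$ to order $\beta$. For arbitrary line searches in $\Omega_1$, such starting points exist exactly when $\kappa>3+2\sqrt2$. For norm descent backtracking that accepts unit steps by (1.4), they exist for every matrix with at least three distinct eigenvalues. Theorem 5.1(ii) suggests that, with a residual line search, the initial matrix should err on the small side.

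These results concern the ordinary update (1.3). We make no claim for self-scaling updates or for the Gauss–Newton-based updates of [7,8].
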